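# When sparse cuts suffice for the epigraph of a function of binary variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a function of binary variables is described by sparse inequalities. We determine when the convex hull of its epigraph is approximated by cuts with a bounded number of nonzero coefficients. The answer depends on the graph recording which blocks of variables appear together in the description. Sparse cuts approximate the value of the convex envelope to any accuracy exactly on graph classes of bounded treedepth. They approximate the convex hull in distance exactly on classes of bounded pathwidth, while on trees their support may have to be almost linear. For monotone functions, both guarantees hold on every fractionally treedepth-fragile class, including the planar graphs. Among classes of bounded degree this condition is also necessary, and without it sparse cuts cannot match even one two-term disjunctive cut. The main step is a sparsification theorem for decision diagrams. It follows from our results that sparse cuts reduce the integrality gap of planar packing and covering programs to $1+\varepsilon$.

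**Keywords:** Sparse cuts · Epigraph · Decision diagrams · Graph structure

## 1 Introduction

This paper studies how well inequalities with few nonzero coefficients approximate the convex hull of

$$E=\{(\theta,x)\in\mathbb R\times\{0,1\}^n:\theta\ge Q(x)\},\tag{1}$$

where $Q$ is scaled to take values in $[0,1]$. Such sets arise in two-stage stochastic integer programming, with one recourse function $Q$ per scenario. Benders cuts describe $Q$ at binary points but usually fall short of $\operatorname{conv}(E)$. The model also covers integer hulls of 0-1 programs, by letting $Q$ be 0 on feasible points and 1 elsewhere.

Chen and Luedtke [4] generate cuts for $E$ supported on a small set $I$ of variables by enumerating the values of $x_I$. On their network interdiction instances, whose Benders cuts are mostly sparse, supports of size four close most of the gap. On facility location instances without this feature the cuts are much weaker. They also observe that a description with one variable per inequality gives a mixing set, whose hull is known, whereas two variables per inequality make optimization NP-hard. Their findings lead to a basic question: when does a sparse description of $Q$ guarantee a nearly sparse description of $\operatorname{conv}(E)$?

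We answer this question in terms of the interaction graph of the description. We measure error both by the loss in the bound on $\theta$ and by the violation of normalized valid inequalities. The table lists the graph classes on which any accuracy is reached with supports whose size does not depend on $n$.

| | Loss in the bound | Normalized violation |
|---|---|---|
| All functions | bounded treedepth | bounded pathwidth |
| Monotone functions | fragile | fragile |

The first row is necessary and sufficient. The second is sufficient, and we prove it necessary for classes that have bounded degree or are closed under topological minors.

The closest earlier work is by Dey, Molinaro and Wang. In [7] they bound the error of sparse cuts in terms of the dimension and number of vertices of a polytope; see also the lower bounds in [6]. In [8] they bound it for packing and covering programs by chromatic numbers of interaction graphs. Their packing bound tends to 1 on fragile classes of bounded degree. However, they allow blocks of any size, and for each fixed support size the bound approaches 2 on large stars. We obtain $1+\varepsilon$ with no degree restriction when blocks have bounded size, and we prove converses. Results for Sherali–Adams relaxations on graphs of bounded treewidth [2] and on fragile classes [16] use additional variables. Our results show that bounded treewidth is not enough in the original space.

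In §2 we state the characterization. In §3 we prove its positive parts, and in §4 we construct the instances that give the converses. In §5 we derive consequences for integer hulls, and §6 concludes.

## 2 Sparse cuts for functions with sparse descriptions

### 2.1 Two measures of strength

For $I\subseteq[n]$, an *$I$-sparse cut* is a valid inequality $\theta\ge\mu^Tx+\eta$ for $E$ with $\mu_i=0$ outside $I$. Let $\nu_I(\chi)=\min\{Q(z):z\in\{0,1\}^n,\ z_I=\chi\}$. The best bound these cuts give at $\hat x\in[0,1]^n$ is

$$\begin{aligned}g_{\hat x}(I)&=\max\{\mu_I^T\hat x_I+\eta:\ \mu_I^T\chi+\eta\le\nu_I(\chi)\ \ \forall\chi\in\{0,1\}^I\}\\&=\min\{\mathbb E\,Q(Z):\ \mathbb E\,Z_I=\hat x_I\}.\end{aligned}\tag{2}$$

Here $Z$ ranges over random vectors in $\{0,1\}^n$, and the second equality is LP duality.

In [4], $\nu_I$ is computed from a continuous extension of $Q$. This gives the same values when the extension is monotone [4, §2.2] or is the convex envelope. Other extensions can only give weaker cuts, so our negative results apply to all of them.

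Set $Q^K(\hat x)=\max_{|I|\le K}g_{\hat x}(I)$. Then $\bar Q=Q^n$ is the convex envelope of $Q$. Define

$$\operatorname{gap}_K(Q)=\max_{\hat x}\big(\bar Q(\hat x)-Q^K(\hat x)\big),$$

$$\operatorname{dist}_K(Q)=\max_{\hat x}\ \min_{p\in\operatorname{conv}(E)}\big\|(Q^K(\hat x),\hat x)-p\big\|_\infty .$$

Clearly $\operatorname{dist}_K\le\operatorname{gap}_K$. Call an inequality $\pi_0\theta+\pi^Tx\ge\eta$ *normalized* if $\|(\pi_0,\pi)\|_1\le1$, as in the separation problem of [4, §2.1]. By duality, $\operatorname{dist}_K$ is the largest violation of a normalized valid inequality by a point $(Q^K(\hat x),\hat x)$. Throughout, $0<\varepsilon<1$.

### 2.2 Local functions

**Definition 1.** Let the variables be partitioned into blocks $x_v$ of size at most $b$, one for each node $v$ of a graph $G$. Empty blocks are allowed. We say that $Q$ is *$b$-local on $G$* if it is a maximum of affine functions, each involving only the blocks of one clique of $G$.

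Every function on a binary cube is a maximum of affine functions. Locality is therefore equivalent to

$$Q(z)=\max_{C\text{ a clique of }G}q_C(z_C)\tag{3}$$

for some functions $q_C$. We always take $q_C=\nu_I$, where $I$ indexes the variables of $C$. We call $Q$ *monotone* if it is nonincreasing after complementing some variables. If $Q$ is nonincreasing, so is each $q_C$.

Rounding $Q$ down to multiples of $\varepsilon$ preserves (3) and leaves at most $1/\varepsilon+1$ values. Each of our two measures for $Q$ exceeds that of the rounded function by at most $\varepsilon$.

### 2.3 The characterization

A graph has *treedepth* at most $d$ if there is a rooted forest on its nodes, with at most $d$ levels, in which every edge of the graph joins a node to an ancestor. It has *pathwidth* at most $p$ if its nodes can be ordered so that every initial segment contains at most $p$ nodes with a neighbor outside the segment [12].

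A class $\mathcal G$ is *fractionally treedepth-fragile* [9,10], or simply *fragile*, if for every $\delta>0$ there is a $d$ with the following property. Each $G\in\mathcal G$ has a random node set $D$ such that $G-D$ has treedepth at most $d$ and $\Pr[v\in D]\le\delta$ for all $v$.

A class is *hyperfinite* if for every $\delta>0$ there is a $k$ such that each member splits into components of at most $k$ nodes after deleting at most a $\delta$ fraction of its edges.

We use three known facts.

- **(F1)** Every class excluding a fixed minor is fragile [5,10]. For planar graphs one can take $d=O(\delta^{-3}\log(1/\delta))$ [10].
- **(F2)** A subgraph-closed class of bounded degree is fragile if and only if it is hyperfinite [16, Theorem 1.6].
- **(F3)** In a class of unbounded pathwidth, every tree occurs as a minor [15].

Recall also that a minor of maximum degree three is present as a subdivision.

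We say that a measure *vanishes on $\mathcal G$* if for all $b$ and $\varepsilon$ there is a $K$ making it at most $\varepsilon$ for every $b$-local function on every graph in $\mathcal G$.

**Theorem 1.** *Let $\mathcal G$ be a class of graphs.*

1. *The measure* gap *vanishes on $\mathcal G$ if and only if $\mathcal G$ has bounded treedepth.*
2. *The measure* dist *vanishes on $\mathcal G$ if and only if $\mathcal G$ has bounded pathwidth.*
3. *If $\mathcal G$ is fragile, both measures vanish for monotone functions.*
4. *Suppose $\mathcal G$ is not fragile, and has bounded degree or is closed under topological minors. Then neither measure vanishes for monotone functions. Moreover, the failure is witnessed by two-term disjunctive cuts for the given affine description.*

The proof occupies the next two sections.

## 3 Three arguments for the strength of sparse cuts

The first two arguments start from a dense cut and multiply the coefficients of each block by a nonnegative number. All but boundedly many of these multipliers are zero.

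### 3.1 Exact sparsification for bounded treedepth

The following induction is in the spirit of the bounds on Graver bases of matrices of bounded treedepth [13].

**Proposition 2.** *If $Q$ takes at most $L$ values and is $b$-local on a graph of treedepth at most $d$, then $Q^K=\bar Q$ for $K=2b(L2^{bd})^d$.*

*Proof.* Fix $\hat x$ and take an optimal $\mu$ in (2) for $I=[n]$. Put $\varphi_v(z_v)=\mu_v^T(z_v-\hat x_v)$. For multipliers $\lambda\ge0$, the best cut with coefficients $(\lambda_v\mu_v)_v$ gives the bound

$$\min_z\Big\{Q(z)-\sum_v\lambda_v\varphi_v(z_v)\Big\}\tag{4}$$

at $\hat x$. For $\lambda=\mathbf 1$ this equals $\bar Q(\hat x)$.

Add a root $o$ with an empty block above the forest, and let $T_v$ be the subtree at $v$. Given a value $\tau$ of $Q$ and an assignment to the proper ancestors of $v$, define

$$h_v^\lambda=\max_{z_{T_v}}\Big\{\sum_{u\in T_v}\lambda_u\varphi_u(z_u):\ q_C(z_C)\le\tau\text{ for all cliques }C\text{ meeting }T_v\Big\}.$$

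This is well defined because every clique lies on a root–leaf path. Its feasibility does not depend on $\lambda$. The quantity (4) equals $\min_\tau\{\tau-h_o^\lambda(\tau)\}$.

Let $m=L2^{bd}$. We claim that if $v$ has height $i$, then $h_v^\lambda=h_v^{\mathbf 1}$ for some $\lambda\ge0$ with at most $1+m+\dots+m^i$ nonzeros on $T_v$. This is clear for leaves.

Otherwise, $h_v^\lambda$ is obtained by maximizing $\lambda_v\varphi_v+\sum_ch_c^\lambda$ over feasible $z_v$, where $c$ ranges over the children of $v$. There are at most $m$ arguments for which all children are feasible. View each $h_c^{\mathbf 1}$ as a vector indexed by these arguments. Carathéodory's theorem for cones gives $\alpha\ge0$ with at most $m$ nonzeros and

$$\sum_c\alpha_ch_c^{\mathbf 1}=\sum_ch_c^{\mathbf 1}.$$

Set $\lambda_v=1$, and on $T_c$ use $\alpha_c$ times the multipliers given by induction. This proves the claim. At the root we obtain at most $2m^d$ nonzero multipliers without changing (4). ∎

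### 3.2 Sparsification along a decision diagram

A *diagram of width $W$* has node layers $U_0,\dots,U_m$, each of size at most $W$. The arcs of *step* $t$ go from $U_{t-1}$ to $U_t$, and parallel arcs are allowed. We write $p\to q$ if there is a path from $p$ to $q$, and $P(i)$ for the node of a path $P$ in layer $i$.

Suppose each arc $e$ has a weight $\varphi(e)$, with $|\varphi(e)|\le w_t$ in step $t$. Let $\varphi(P)$ be the weight of $P$, and let $\varphi_\lambda(P)$ be its weight after step $t$ is scaled by $\lambda_t$. For an interval $J=(i,j]$ of steps, put $w(J)=\sum_{t\in J}w_t$. A path *across* $J$ runs from $U_i$ to $U_j$.

**Definition 2.** A vector $\lambda\in\mathbb R_+^J$ is a *$(k,\delta)$-sparsifier* for $J$ if it has at most $k$ nonzeros, $\sum_t\lambda_tw_t\le w(J)$, and for every path $P$ across $J$ some path $P'$ with the same ends satisfies

$$\varphi_\lambda(P)\le\varphi(P')+\delta\,w(J).$$

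Sparsifiers for consecutive intervals can be concatenated. Their numbers of nonzeros add and $\delta$ is unchanged.

The next lemma is the main technical step. The idea of cutting a diagram into pieces that are simpler in terms of reachability comes from Newman's property tester for branching programs [14]. Here we must control the optimal path weight under arbitrary real weights.

**Lemma 3.** *In a diagram of width $W$, every interval has a $\big((15W^2/\varepsilon)^{2W},\varepsilon\big)$-sparsifier.*

*Proof.* A *chain* for $J=(i,j]$ is a sequence of paths $R_1,\dots,R_r$ across $J$ such that

$$R_a(i)\to R_c(j)\quad\text{implies}\quad a\le c.$$

The *rank* of $J$ is the largest length of a chain. The starting nodes of a chain are distinct, so the rank is at most $W$. A chain restricts to a chain on every subinterval, so subintervals have at least the same rank.

Let $\xi=\varepsilon/W$ and $k_h=(217W^2/\xi^2)^h-1$. We prove by induction on $h\le W$ that every interval that is empty or has rank greater than $W-h$ has a $(k_h,h\xi)$-sparsifier. The case $h=0$ is trivial. The case $h=W$ gives the lemma, since no path crosses an interval of rank zero.

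For the induction step we may assume that $J$ has rank exactly $r=W-h+1$ and that $w(J)>0$. Fix a chain $R_1,\dots,R_r$ for $J$.

*Segments.* Repeatedly remove from $J$ its shortest nonempty prefix of rank $r$. This gives segments $B_1,\dots,B_s$ of rank $r$, and a remainder that is empty or has larger rank. A segment without its last step is also empty or has larger rank. Giving that last step multiplier 1, we see that each segment, and the remainder, has a $(k_{h-1}+1,(h-1)\xi)$-sparsifier.

*Every path stays near the chain.* Let $P$ be a path across $J$, and let $B_l=(i,j]$ be a segment. Define

$$a_l=\min\{a:P(i)\to R_a(j)\},\qquad c_l=\max\{c:R_c(i)\to P(j)\},$$

with values $r+1$ and $0$, respectively, if the sets are empty. If $c_l<a_l$, inserting $P$ after position $c_l$ would give a chain of length $r+1$ for $B_l$. Hence $a_l\le c_l$. Also, following $P$ leads from $R_{c_l}$ to $R_{a_{l+1}}$, so the chain property for $J$ gives $c_l\le a_{l+1}$. Thus

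$$1\le a_1\le c_1\le a_2\le c_2\le\dots\le c_s\le r.\tag{5}$$

*Buffers and windows.* Let $M=\lceil2/\xi\rceil$. Number the pairs $(B_1,B_2),(B_3,B_4),\dots$, and take the residue class modulo $M$ of least total weight $w$. Call these pairs *buffers*. Their total weight is at most $\xi w(J)/2$. The *middle* of a buffer is the layer between its two segments.

The buffers divide the rest of $J$ into *windows*. Each window has at most $2M$ pieces, counting segments and the remainder. The first and last windows, which may be empty, are *outer*. The others are *inner*.

For an inner window $\Omega$ and $a\in[r]$, consider paths that start on $R_a$ at the middle of the preceding buffer and end on $R_a$ at the middle of the following buffer. Let $f_\Omega(a)$ be the largest weight that such a path collects within $\Omega$. This is finite, since $R_a$ itself qualifies.

*Selecting windows.* Let $\delta=\xi/(8W)$. Greedily divide the inner windows into consecutive groups, each of which is a single window or has weight at most $\delta w(J)$. Any two consecutive groups together weigh more than $\delta w(J)$, so there are at most $2/\delta+1$ groups.

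In each group $\Gamma$, Carathéodory's theorem gives $\alpha_\Omega\ge0$, at most $r+1$ of them nonzero, such that

$$\sum_{\Omega\in\Gamma}\alpha_\Omega\big(w(\Omega),f_\Omega(1),\dots,f_\Omega(r)\big)=\sum_{\Omega\in\Gamma}\big(w(\Omega),f_\Omega(1),\dots,f_\Omega(r)\big).\tag{6}$$

Use $\alpha_\Omega=1$ for single-window groups and outer windows. These choices do not depend on $P$. We claim that for every $P$ there is a path $P'$ with the same ends such that

$$\sum_\Omega\alpha_\Omega\,\varphi(P|_\Omega)\le\varphi(P')+\xi\,w(J).\tag{7}$$

Call a group *steady* if the sequence (5) is constant over its windows and all buffers adjacent to them. The sequence increases at most $r-1$ times, and each increase affects at most two groups. So at most $2(r-1)$ groups are not steady.

Consider a steady group with constant value $a$. In each of its buffers $(i,j]$, with middle $k$, we have

$$P(i)\to R_a(k)\to P(j).\tag{8}$$

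Therefore $\varphi(P|_\Omega)\le f_\Omega(a)$ for every window of the group. By (6), the group contributes at most $\sum_{\Omega\in\Gamma}f_\Omega(a)$ to the left side of (7).

Build $P'$ from paths attaining $f_\Omega(a)$ on steady groups, and from $P$ on all other windows. These pieces connect through the buffers by (8). In particular, two steady groups that share a buffer have the same value $a$.

Steady groups, single-window groups and outer windows cause no loss in (7). Each remaining group loses at most $2\delta w(J)$, by the first coordinate of (6). The buffers lose at most $\xi w(J)/2$. The total is at most $(4W\delta+\xi/2)w(J)=\xi w(J)$, which proves (7).

*Recursion.* On each window $\Omega$, let $\lambda$ be $\alpha_\Omega$ times the concatenated sparsifiers of its pieces. Since $\sum_\Omega\alpha_\Omega w(\Omega)\le w(J)$, we have $\sum_t\lambda_tw_t\le w(J)$. Given a path, first replace its part in each window using that window's sparsifier, at total loss at most $(h-1)\xi w(J)$. Then apply (7) to the resulting path. The combined loss is at most $h\xi w(J)$.

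At most $(2/\delta+1)(r+1)+2\le36W^2/\xi$ windows have $\alpha_\Omega>0$, and each has at most $2M\le6/\xi$ pieces. So $\lambda$ has at most $216(W^2/\xi^2)(k_{h-1}+1)\le k_h$ nonzeros. ∎

Now let $U_0$ be a single root, label each arc of step $t$ with an assignment to the $t$th block of variables, and give each node of $U_m$ a value. The diagram *represents* $Q$ if $Q(z)$ is the least value reached by a path with label $z$.

**Theorem 4.** *Suppose $Q$ is represented by a diagram of width $W$ with blocks of size at most $b$, and let $K\ge b(15W^2/\varepsilon)^{2W}$. If a normalized valid inequality is violated by $\delta$ at a point of $\mathbb R\times[0,1]^n$, then one involving at most $K$ binary variables is violated there by at least $\delta-\varepsilon$. In particular, $\operatorname{dist}_K(Q)\le\varepsilon$.*

*Proof.* Let the inequality be $\pi_0\theta+\pi^Tx\ge\eta$, so that $\pi_0\ge0$, and let the point be $(\hat\theta,\hat x)$. Give an arc of step $t$ with label $\chi$ the weight $\pi_t^T(\hat x_t-\chi)$, and put $w_t=\|\pi_t\|_1$. Take $\lambda$ from Lemma 3 and set $\pi'_t=\lambda_t\pi_t$. Then $\|\pi'\|_1\le\|\pi\|_1$, and the support $I$ of $\pi'$ has size at most $K$.

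For any $z$, take a path with label $z$ that ends at the value $Q(z)$. The lemma gives a path with the same end, whose label $z'$ satisfies

$$Q(z')\le Q(z),\qquad \pi'^T(\hat x-z)\le\pi^T(\hat x-z')+\varepsilon.$$

Applying the original inequality at $z'$ yields

$$\pi_0Q(z)+\pi'^Tz\ \ge\ \pi_0\hat\theta+\pi'^T\hat x+\delta-\varepsilon .$$

This is the required inequality. If $\hat\theta=Q^K(\hat x)$, averaging it over an optimal $Z$ in (2) shows that $\delta\le\varepsilon$. ∎

**Corollary 5.** *The measure* dist *vanishes on graphs of pathwidth at most $p$.*

*Proof.* Round $Q$ as in §2.2, and read the blocks in the order that defines pathwidth. A state records the blocks already read that have an unread neighbor, and the maximum of $q_C$ over the cliques already read. Each clique can be evaluated when its last block is read. The width is at most $2^{pb}(1/\varepsilon+1)$, so Theorem 4 applies. ∎

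### 3.3 A deletion argument for monotone functions

For a nonincreasing function we can fix a random set of blocks to 1, following Baker's shifting technique [1]. This changes the mean of each variable by a small additive amount. Such a change can be large relative to a coordinate $\hat x_i$ near zero, so we first show that it has little effect on the envelope.

A graph is *$k$-degenerate* if its nodes can be ordered so that each has at most $k$ earlier neighbors.

**Lemma 6.** *For all $k,b,\varepsilon$ there is a $\delta>0$ with the following property. If $Q$ is nonincreasing and $b$-local on a $k$-degenerate graph, and $\mathbb EZ\le\hat x+\delta\mathbf 1$, then $\bar Q(\hat x)\le\mathbb EQ(Z)+3\varepsilon$.*

*Proof.* Let $S_v$ consist of $v$ and its earlier neighbors. Each $S_v$, and hence each clique, has at most $s=(k+1)b$ variables. Let $\tau$ be $Q(Z)$ rounded up to a multiple of $\varepsilon$. Set

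$$c=(\lceil1/\varepsilon\rceil+1)s2^s,\qquad m=\lceil4(c+1)/\varepsilon\rceil,\qquad\delta=\varepsilon2^{-m}/c .$$

Write $p=\mathbb EZ$. For a threshold $\gamma>0$, let $T=\{i:p_i\le\gamma\}$. We will set the variables in $T$ to zero and repair the resulting violations.

For $S=S_v$ or $S=\emptyset$, let $Z^S$ be 0 on $T$, equal to $Z$ on the other variables of $S$, and 1 elsewhere. Call $S$ *bad* if $Q(Z^S)>\tau$. This event is determined by the pattern $(\tau,Z_S)$.

For each bad pattern, fix a clique $C$ with $q_C(Z^S_C)>\tau$. We have $q_C(Z_C)\le\tau$, and $Z^S\ge Z$ outside $T$. So whenever the pattern occurs, some variable of $C$ in $T$ equals 1 in $Z$. Each bad pattern therefore has probability at most $s\gamma$, and $\Pr[S\text{ is bad}]\le c\gamma$.

Define $Z'$ to be 0 on $T$. On the other variables of block $v$, let $Z'$ be 1 if $S_v$ is bad and equal to $Z$ otherwise.

Suppose $\emptyset$ is not bad. For a clique $C$, let $v$ be its last node for which $S_v$ is not bad, and put $S=S_v$. If there is no such node, put $S=\emptyset$. The nodes of $C$ up to $v$ lie in $S$, and its other nodes have been set to 1 outside $T$. Thus $Z'_C\ge Z^S_C$, and so $q_C(Z'_C)\le\tau$. It follows that

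$$\mathbb EQ(Z')\le\mathbb EQ(Z)+\varepsilon+c\gamma .$$

Now choose $\gamma=\gamma_j=2^j\delta$, with $j$ uniform in $[m]$ and independent of $Z$. Then $c\gamma\le\varepsilon$. If no $\gamma_j$ is below $p_i$, then $Z'_i=0$. Otherwise $p_i>2\delta$, which gives $p_i\le2\hat x_i$. Using $p_i\le\hat x_i+\gamma_j$ and summing a geometric series,

$$\mathbb EZ'_i\le\frac1m\sum_{j:\gamma_j<p_i}(p_i+c\gamma_j)\le\hat x_i+\frac{2(c+1)p_i}{m}\le(1+\varepsilon)\hat x_i .$$

Replace $Z'$ by the zero vector with probability $\varepsilon$. This costs at most $\varepsilon$ and makes the mean at most $\hat x$. Finally, raise coordinates at random until the mean equals $\hat x$, which does not increase $Q$. The result follows from (2). ∎

**Proposition 7.** *On a fragile class, the measure* gap *vanishes for monotone functions.*

*Proof.* Assume that $Q$ is nonincreasing. Let $d_0$ be the treedepth bound for deletion probability $1/4$. Each edge survives this deletion with probability at least $1/2$, and a graph of treedepth $d_0$ has at most $d_0$ edges per node. Hence every subgraph of a member has at most $2d_0$ edges per node, and the class is $4d_0$-degenerate.

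Take $\delta$ from Lemma 6, and let $D$ and $d$ be given by fragility for this $\delta$. By Proposition 2 and rounding, there is a $K$ such that $\operatorname{gap}_K\le\varepsilon$ for all $b$-local functions on graphs of treedepth at most $d$.

Let $Q_D$ be obtained from $Q$ by fixing the blocks in $D$ to 1. It is local on $G-D$. By monotonicity and (2), its sparse bound $Q_D^K$ at the remaining coordinates of $\hat x$ is at most $Q^K(\hat x)$. So there is a random vector $Z$ that equals 1 on $D$, has mean $\hat x$ elsewhere, and satisfies $\mathbb EQ(Z)\le Q^K(\hat x)+\varepsilon$.

After averaging over $D$, we have $\mathbb EZ\le\hat x+\delta\mathbf 1$. Lemma 6 gives $\operatorname{gap}_K(Q)\le4\varepsilon$. ∎

## 4 Instances on which sparse cuts fail

For $X\subseteq\{0,1\}^n$, let $Q_X$ be 0 on $X$ and 1 elsewhere. This function is local whenever $X$ is defined by conditions on nodes and edges.

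In the first two constructions, a node may hold a *visible* bit and a *hidden* label. We store a label with at most $2^\beta$ possible values in $\beta+1$ bits, so that a word and its complement denote the same label. A fair choice between the two words gives every hidden bit mean $1/2$, whatever the label.

By (2), we then have $Q_X^K(\hat x)=0$ whenever $\hat x$ is $1/2$ on the hidden bits and any $K$ of its visible coordinates are matched by the mean of a distribution on $X$.

### 4.1 Long paths

**Proposition 8.** *If $G$ contains a path on more than $K$ nodes, some 3-local function on $G$ has $\operatorname{gap}_K=1$.*

*Proof.* Give the nodes $t=1,\dots,m$ of the path a visible bit $x_t$ and a hidden label $y_t\in\{0,1\}$. Define $X$ by

$$y_1\le x_1,\qquad y_t\le y_{t-1}+x_t\quad(t\ge2),\qquad y_m=1 .$$

The visible parts of $X$ are exactly the nonzero vectors. Let $\hat x$ be 0 on the visible bits and $1/2$ on the hidden bits. Any $K$ visible bits can vanish together in $X$, so $Q_X^K(\hat x)=0$. They cannot all vanish, so $\bar Q_X(\hat x)=1$. ∎

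### 4.2 Binary trees

The next construction adapts the balancing formula of Fischer, Goldhirsh and Lachish [11].

**Proposition 9.** *Suppose $G$ contains a subdivision of the complete binary tree with $2^h$ leaves, and let $K\le2^{\rho h}$ with $0\le\rho\le1$. Then some 4-local function on $G$ has*

$$\operatorname{dist}_K\ge(1-\rho)/3 .$$

*The same bound holds for a function represented by a diagram of width $2h+1$ with $b=1$.*

*Proof.* Each leaf holds a visible bit, which is its label. Each internal node has a hidden label in $\{0,1,01,10,*\}$. Define $X$ by these rules.

- A node labeled $0$ or $1$ passes that label to both children.
- A node labeled $01$ or $10$ passes its first digit to the left child and its second digit to the right child.
- The root, and the children of any node labeled $*$, have labels in $\{01,10,*\}$.

Subdivision nodes copy the label below them. All rules are conditions on nodes or edges, and they force exactly half of the leaves to be 1. Hence

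$$2^{-h}\sum_{i\text{ a leaf}}x_i-\theta/2\le1/2\tag{9}$$

is valid for the epigraph of $Q_X$.

Let $\hat x$ be $1-\rho/2$ on the leaves and $1/2$ on the hidden bits. The point $(0,\hat x)$ violates (9) by $(1-\rho)/2$, and (9) has norm $3/2$. It remains to show that $Q_X^K(\hat x)=0$.

Let $Y$ be the set of leaf vectors obtained by labeling all nodes of one level with $01$ or $10$, and all nodes above that level with $*$. Take a vector $\mu$ on the leaves with at most $K$ nonzeros. By the separation theorem, it suffices to find $z\in Y$ with $\mu^Tz\ge(1-\rho/2)\mu^T\mathbf 1$.

Write $\mu(v)$ for the sum of $\mu$ below $v$, and $v_0,v_1$ for the children of $v$. Passing from $z$ to $2z-\mathbf 1$, we need a level on which

$$\sum_v|\mu(v_0)-\mu(v_1)|\ge(1-\rho)\,\mu^T\mathbf 1.\tag{10}$$

This is trivial if $\mu^T\mathbf 1\le0$, so assume $\mu^T\mathbf 1=1$.

Walk down from the root, moving from $v$ to $v_0$ with probability

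$$p_v=\frac{|\mu(v_0)|}{|\mu(v_0)|+|\mu(v_1)|}$$

and to $v_1$ otherwise. By induction and the triangle inequality, $v$ is visited with probability at most $|\mu(v)|$.

The walk ends in the support of $\mu$, so its entropy is at most $\rho h$ bits. By the chain rule, the node $v$ visited on some level has $\mathbb E\,H(p_v)\le\rho$, where $H$ is the binary entropy. Since $H(p)\ge1-|2p-1|$, on that level

$$\sum_v|\mu(v_0)-\mu(v_1)|\ge\sum_{v:\mu(v)\ne0}|2p_v-1|\,|\mu(v)|\ge\mathbb E|2p_v-1|\ge1-\rho .$$

This proves (10).

The same argument applies to $Q_Y$. A diagram for $Q_Y$ guesses the level and remembers the last bit read, which takes $2h$ states. One further state accepts every input with value 1. ∎

Thus on binary trees with $n$ variables, accuracy $\varepsilon$ can require supports of size $\Omega(n^{1-3\varepsilon})$. The proposition also shows that the exponential dependence on $W$ in Theorem 4 is necessary.

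### 4.3 Graphs whose small sets expand

Our last construction uses flows in which every node sends out more than it receives. Such flows characterize non-amenable infinite graphs [3]. On a finite graph they can exist on all small sets, but never on the whole graph.

**Proposition 10.** *Let $\mathcal G$ be subgraph-closed, of maximum degree $\Delta$, and not hyperfinite. There are $b$ and $\varepsilon>0$ such that for every $K$, some monotone $b$-local function $Q$ on a graph in $\mathcal G$ has a point $(Q^K(\hat x),\hat x)$ that violates a normalized two-term disjunctive cut by at least $\varepsilon$.*

*Proof.* There is a positive integer $u$ such that, for every $K$, some $G\in\mathcal G$ cannot be split into components of at most $K$ nodes by deleting at most $|V(G)|/u$ edges. Repeatedly remove a nonempty set $S$ of at most $K$ nodes that has at most $|S|/u$ edges to the remaining graph. This process cannot exhaust $G$. It stops at a graph with node set $V\ne\emptyset$ in which every nonempty set $S$ of at most $K$ nodes has more than $|S|/u$ boundary edges. We work on this graph, which has no isolated nodes.

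By the max-flow min-cut theorem, for each such $S$ there is an integer flow, of absolute value at most $u$ on every edge, with net outflow 1 at every node of $S$.

For each node $v$ and incident edge $e$, put $2u$ pairs of variables $(y,y')$ in block $v$. Add one more variable $x_0$ to an arbitrary block, so that $b=4u\Delta+1$. Define

$$F_{ve}=\tfrac12\sum_{\text{pairs of }(v,e)}(y-y'),\qquad s_v=\sum_{\text{pairs of }v}(1-y-y'),$$

$$\ell_v=1-\sum_{e\ni v}F_{ve}-s_v,\qquad \ell_e=F_{ve}+F_{we}-s_v-s_w\quad(e=vw).$$

The functions $\ell_v$ and $\ell_e$ are nondecreasing, and on the cube they are at most $B=2u\Delta(\Delta+1)$. Let $\tau=1/(2B)$ and $\sigma=\tau/B$. Define

$$Q(x)=\max\{0,\ \tau x_0,\ y+y'-1,\ \sigma\ell_v,\ \sigma\ell_e\},$$

where the maximum runs over all pairs, nodes and edges. This function is local and nondecreasing, with values in $[0,1]$. Let $\hat x=\frac12\mathbf 1$.

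*Sparse cuts.* Suppose $|I|\le K$, and let $S$ be the set of blocks meeting $I$. Let $z$ have $x_0=0$ and all pairs outside $S$ equal to $(0,0)$. Within $S$, choose pairs $(1,0)$ and $(0,1)$ so that $F_{ve}$ is the flow leaving $v$ along $e$. Then $Q(z)=0$. Indeed, the functions $\ell$ within $S$ vanish, and the others are negative because $s_w\ge2u$ for $w\notin S$.

Obtain $z'$ from $z$ by complementing $x_0$ and the pairs in $S$. Then $Q(z')=\tau$. The average of $z$ and $z'$ agrees with $\hat x$ on $I$, so $Q^K(\hat x)\le\tau/2$.

*A dense cut.* Put $R(x)=|V|^{-1}\sum_v(1+\deg v)s_v$ and $A=(1+\Delta)/\sigma\ge B$. There are at most $(1+\Delta)|V|$ functions $\ell_v,\ell_e$, and they sum to $|V|(1-R)$. So for all $x\in[0,1]^n$ and $\theta\ge Q(x)$,

$$R(x)\ge1-A\theta\qquad\text{and}\qquad R(x)\ge-B\theta,$$

where the second bound uses $1-y-y'\ge-\theta$. Consider the inequality

$$A(\theta-\tau x_0)+R(x)\ge1-\tfrac32x_0.\tag{11}$$

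For $x_0=0$ it is the first bound. For $x_0=1$ we have $\theta\ge\tau$, so its left side is at least $B(\theta-\tau)-B\theta=-1/2$. Hence (11) is a disjunctive cut for $x_0\in\{0,1\}$.

At $(Q^K(\hat x),\hat x)$ it is violated by at least $1/4$. Its norm is at most $2A+2B+2$, which does not depend on $K$. ∎

*Proof of Theorem 1.* For part 1, sufficiency follows from Proposition 2 and rounding. A depth-first search forest shows that a class of unbounded treedepth contains arbitrarily long paths, so Proposition 8 gives necessity.

Part 2 follows from Corollary 5, (F3) and Proposition 9. Part 3 is Proposition 7.

For part 4 with bounded degree, apply (F2) and Proposition 10 to the class of all subgraphs of members of $\mathcal G$. A function that is local on a subgraph is local on the whole graph.

Finally, let $\mathcal G$ be closed under topological minors. If it omitted a graph of maximum degree at most three, it would exclude that graph as a minor and be fragile by (F1). So it contains all such graphs. These include expanders and hence are not hyperfinite, and Proposition 10 applies. ∎

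## 5 Extension: integer hulls of sparse 0-1 programs

Let $X\ne\emptyset$ be the feasible set of a 0-1 program in which each constraint involves the blocks of one clique of a graph in $\mathcal G$. Let $P=\operatorname{conv}(X)$, and let $P^K$ be defined by all valid inequalities for $P$ with at most $K$ nonzeros. In the following statements $b$ is arbitrary, and $K$ may depend only on $\mathcal G$, $b$ and $\varepsilon$.

**Corollary 11.**

1. *One can guarantee $P^K=P$ if and only if $\mathcal G$ has bounded treedepth.*
2. *One can guarantee, for every $\varepsilon$, that $P^K$ lies within $\ell_\infty$-distance $\varepsilon$ of $P$ if and only if $\mathcal G$ has bounded pathwidth.*
3. *If $\mathcal G$ is fragile, then for every $\varepsilon$ one can guarantee, for all $c\ge0$, that*

$$\max_Pc^Tx\ge(1-\varepsilon)\max_{P^K}c^Tx\quad\text{for packing programs},$$

$$\min_{P^K}c^Tx\ge(1-\varepsilon)\min_Pc^Tx\quad\text{for covering programs}.$$

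*If $\mathcal G$ has bounded degree and is not fragile, both guarantees in part 3 fail.*

*Proof.* By (2), $P^K=\{x:Q_X^K(x)=0\}$. Part 1 follows from Proposition 2 with $L=2$ and the example in Proposition 8.

If $\operatorname{dist}_K(Q_X)\le\varepsilon$, each point of $P^K$ is within $\varepsilon$ of the mean of a random vector that lies in $X$ with probability at least $1-\varepsilon$. It is therefore within $2\varepsilon$ of $P$. Together with the example in Proposition 9, this gives part 2.

For covering, Proposition 7 expresses each $\hat x\in P^K$ exactly as such a mean. Hence $c^T\hat x\ge(1-\varepsilon)\min_Pc^Tx$.

For packing, take $D$ from fragility with $\delta=\varepsilon$, and set the coordinates of $\hat x$ in $D$ to zero. Since $X$ is downward closed, part 1 applied to $G-D$ shows that the resulting point lies in $P$. Its average over $D$ is at least $(1-\varepsilon)\hat x$.

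For the last statement, use the graph and the pairs of Proposition 10, without $x_0$. Call $v$ *full* if $s_v=0$, and write $o_v=\sum_eF_{ve}$. Define $X$ by three conditions:

- every pair satisfies $y+y'\le1$;
- every full node has $o_v=\pm1$;
- adjacent full nodes satisfy $o_vF_{ve}+o_wF_{we}=0$.

This set is downward closed, and its minimal infeasible sets give packing constraints on nodes and edges. The points $z$ and $z'$ from that proof lie in $X$, so $\frac12\mathbf 1\in P^K$.

For any point of $X$, the set $U$ of full nodes satisfies

$$|U|=\sum_{v\in U}\sum_{e\ni v}o_vF_{ve}\le u\Delta\,|V\setminus U| .$$

Thus $\mathbf 1^Tx\le n/2-|V|/(u\Delta+1)$ on $X$. As $n\le4u\Delta|V|$, the relative gap is bounded below independently of $K$. Complementing all variables gives the covering example. ∎

## 6 Conclusion

Whether a sparse description leads to strong sparse cuts depends on its interaction graph. Treedepth governs the bound on $\theta$, pathwidth governs the distance to the hull, and monotonicity extends both guarantees to fragile classes. For monotone functions on classes of bounded degree there is a dichotomy: sparse cuts either approximate the whole convex hull or fail to match a two-term disjunction.

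Two questions remain open. We have not proved that fragility is necessary for monotone functions on every class of unbounded degree. Also, our support bounds are independent of $n$ but far larger than those used in [4]. Exponential dependence on treedepth and on diagram width cannot be avoided, so explaining the success of very small supports will require information about the coefficients as well as the graph.
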